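\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mT}{\mathcal T}
\newcommand{\mG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\bW}{\overline W}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\takeaway}[1]{\begin{quote}\underline{Takeaway}: #1\end{quote}}

\title{Bayesian Learning Curves of Random Deep Networks\\ at Polynomial Depth, Width, and Sample Size}
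\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the Bayes error for learning a fully connected network drawn from the iid Gaussian prior, given $P$ noisy labels at uniform points on the sphere in $\R^{N_0}$. The activation is shaped, $\phi(t)=t+\sigma(t)/\sqrt L+\tau(t)/L$ with $\sigma$ even, and satisfies growth and non-explosion conditions. The depth $L$, width $N$, and sample size $P$ diverge together with arbitrary polynomial exponents in $N_0$, provided that $N/L$ grows like a positive power of $N_0$. For all but finitely many exponents of $P$, the error converges to the prior variance times the probability that an explicit branching tree has a node too expensive to learn from $P$ samples. We make no expansion in the effective depth $LP/N$. Up to factors $N_0^{o(1)}$ in the thresholds, we also obtain the following.
\begin{itemize}
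\item At non-integer exponents of $P$, kernel methods are Bayes optimal below both $(N/L)\max\{N/L,N_0\}$ and $NLN_0$, a range in which $LP/N$ may diverge. If $\sigma$ has a quadratic Hermite component, they are strictly suboptimal above $N_0(N/L)^2$.
\item For the shaped ReLU, the sample size needed for vanishing error is the number of weights divided by $L$. For a nonzero quadratic $\sigma$, it is $\max\{N_0N/L,\ \min\{(N/L)^3,N^2\}\}$.
\item The same tree formula holds at fixed depth for every nonzero activation of polynomial growth.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A deep network builds a function by composing many simple maps, and a finite dataset reveals only some of the structure that this creates. A theory of deep learning should say which part is revealed, and how the answer depends on the number of examples $P$, the input dimension $N_0$, the width $N$, and the depth $L$. The question is difficult because all four numbers are large in practice and their limits do not commute.

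Hanin and Zlokapa \cite{HZ24} proposed weakly nonlinear networks as a setting in which the four can grow together. For the activation $t+\psi t^3/3L$ and $P<N_0$, they computed the Bayesian posterior to first order in $1/N$, at a physics level of rigor. Its departure from a kernel method was governed by the effective depth $LP/N$. They left three problems open: to go beyond perturbation theory, to treat general shaped activations including the shaped ReLU, and to describe inference when $P=N_0^\gamma$ with $\gamma\ge1$.

This article treats the three problems together, for the generalization error when the labels come from a network drawn from the prior. We study
\begin{equation}\label{eq:net}
f(x)=\frac{W^{(L+1)}x^{(L)}}{\sqrt{N}},\qquad
x^{(\ell)}=\phi\Big(\frac{W^{(\ell)}x^{(\ell-1)}}{\sqrt{N_{\ell-1}}}\Big),\qquad x^{(0)}=x\in\R^{N_0},
\end{equation}
where $N_1=\dots=N_L=N$ and the weights are independent standard Gaussians.

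\subsection{Informal Overview of Results}

Precise assumptions and statements are in \S\ref{sec:statement}. Inputs are uniform on the sphere, labels carry Gaussian noise, and $1\ll L\ll N$. Sample sizes are compared on the scale of powers of $N_0$.

\begin{itemize}
\item \textbf{The learning curve is a probability for a random tree.} We expand $f$ into asymptotically orthogonal terms indexed by trees. An edge is a long product of weight matrices, a vertex is one use of the nonlinearity, and a leaf is a copy of the input. The variances of the terms are proportional to the probabilities of a branching process.

A part of the tree that contains $a$ leaves has effective rank $\min\{N_0^a,N/L\}$. A vertex that joins parts of ranks $r_0,\dots,r_m$ is a tensor assembled from about $NL$ neurons. It can be described by
\[
\min\Big\{\prod_j r_j,\ NL\max_j r_j\Big\}
\]
parameters. Leaves have a similar count. We prove that these counts are the true thresholds for inference (Theorem \ref{thm:main}).
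\takeaway{The posterior mean recovers a tree when every one of its nodes has fewer than $P$ parameters. One node with more than $P$ parameters makes the whole tree invisible.}

\item \textbf{Extent of the kernel regime.} A kernel method recovers a tree with $a$ leaves only when $N_0^a\ll P$. The posterior also recovers trees of high degree if their shape is simple enough (Corollary \ref{cor:kernel}).
\takeaway{For labels drawn from the prior, large $LP/N$ does not imply any gain over kernels. When $P\ll NLN_0$ and the nonlinearity has a quadratic Hermite component, the gain begins between $P=(N/L)^2$ and $P=N_0(N/L)^2$.}

\item \textbf{Learning the whole network.} The last step of the learning curve occurs well before $P$ reaches the number of weights (Corollary \ref{cor:full}).
\takeaway{A shaped ReLU network is learned from about one example per $L$ weights. A smoothly shaped network with a quadratic term and $N\le L^3$ is learned from about $\max\{N_0N/L,(N/L)^3\}$ examples, a number that decreases with depth.}
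\end{itemize}

The lower bounds rest on a general inequality, Proposition \ref{prop:info}. It bounds what any observation reveals about a function of Gaussian weights in terms of the mean square of its tangent kernel at two independent inputs.

\section{Statement of Results and Relation to Prior Work}\label{sec:statement}

\subsection{Definitions}

We abbreviate $d=N_0$. Throughout, $Z$ is a standard Gaussian and $H_m$ is the monic Hermite polynomial of degree $m$, so that $\E H_m(Z)^2=m!$.

\subsubsection{Model: Shaped Neural Networks}\label{sec:model}

The activation in \eqref{eq:net} is
\begin{equation}\label{eq:phi}
\phi(t)=t+L^{-1/2}\sigma(t)+L^{-1}\tau_L(t).
\end{equation}
We assume that $\sigma$ is even and locally Lipschitz, that the measurable functions $\tau_L$ converge pointwise to some $\tau$, and that $|\sigma'(t)|+|\tau_L(t)|\le C(1+|t|)^C$. We also assume that the solution of
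\begin{equation}\label{eq:K}
\dot K=\E\big[\sigma(\sqrt KZ)^2+2\sqrt KZ\,\tau(\sqrt KZ)\big],\qquad K(0)=1,
\end{equation}
stays in $(0,\infty)$ on $[0,1]$. The number $K(1)$ is the limiting prior variance of the output.

The shaped ReLU has $\sigma(t)=\chi|t|$ with $\chi\ne0$. The smooth shaping $\sqrt L\,\varphi(t/\sqrt L)$ is covered for any $C^3$ function with $\varphi(0)=0$, $\varphi'(0)=1$, and polynomially bounded $\varphi'''$. It gives $\sigma(t)=\chi t^2$ and $\tau(t)=\psi t^3/3$, and the condition on \eqref{eq:K} reads $3\chi^2+2\psi<1$. The activation of \cite{HZ24} is the case $\chi=0$.

All limits are taken as $d\to\infty$, along sequences for which
\begin{equation}\label{eq:scaling}
L\to\infty,\qquad \frac NL=d^{\nu+o(1)},\qquad NL=d^{\kappa+o(1)},\qquad P=d^{\gamma+o(1)},
\end{equation}
with $0<\nu\le\kappa<\infty$ and $0<\gamma<\infty$. The effective depth is $LP/N=d^{\gamma-\nu+o(1)}$.

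\subsubsection{Data}\label{sec:data}

Draw $f$ from the prior, and let $\bar f$ be $f$ clipped to $[-d,d]$. At a given input, the clipping acts with probability smaller than any power of $1/d$. It prevents rare explosions of polynomial activations from dominating second moments. The dataset is $\mD=\{(x_\mu,y_\mu)\}_{\mu\le P}$, where
\[
x_\mu\sim\mathrm{Unif}(\sqrt d\,S^{d-1}),\qquad y_\mu=\bar f(x_\mu)+\beta^{-1/2}Z_\mu .
\]
The inputs, the standard Gaussians $Z_\mu$, and the weights are independent. We allow $1/C\le\beta\le d^C$, so the noise may vanish at any polynomial rate.

\subsubsection{Prior, Likelihood, Posterior}

The posterior is the standard Gaussian law of the weights, tilted by $\exp[-\frac\beta2\sum_\mu(\bar f(x_\mu)-y_\mu)^2]$. For a random function $F$, write $\|F\|^2=\E F(x)^2$, where $x$ is an independent uniform input. The Bayes error is
\[
\mE=\big\|\bar f-\E[\bar f\mid\mD]\big\|^2 .
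\]
It is the mean variance of the predictive posterior, and the smallest mean squared error of any learning rule.

\subsection{Results}

\subsubsection{Tree Model for the Learning Curve}

For $s\in[0,1]$, define
\[
\lambda_m(s)=\frac{\big(\E[\sigma(\sqrt{K(s)}Z)H_m(Z)]\big)^2}{m!\,K(s)} .
\]
These rates vanish for odd $m$. The sums $\lambda=\sum_m\lambda_m$ and $\sum_m m\lambda_m=\E\sigma'(\sqrt KZ)^2$ are bounded on $[0,1]$.

\begin{definition}[Random tree]
Start one particle at $s=1$ and run it toward $s=0$. Independently, each particle is replaced by $m$ particles at rate $\lambda_m(s)$. The resulting tree $\mT$ is almost surely finite. Its nodes are the \emph{root}, at $s=1$, the \emph{vertices}, which are the replacement events including those with $m=0$, and the \emph{leaves}, which are the particles that reach $s=0$.
\end{definition}

\begin{definition}[Cost]\label{def:cost}
Let $T$ be a tree with $a(T)$ leaves, and put $\rho(a)=\min\{a,\nu\}$. Deleting a vertex $v$ with $m$ children leaves $m+1$ components. Let $a_0,\dots,a_m$ be their numbers of leaves, with $a_0$ for the component of the root. Set
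\[
c(v)=\min\Big\{\sum_{j=0}^m\rho(a_j),\ \ \kappa+\max_{0\le j\le m}\rho(a_j)\Big\}.
\]
A leaf has cost $1+\rho(a(T)-1)$. The cost $c(T)$ is the largest cost of a vertex or leaf.
\end{definition}

For fixed $\nu$ and $\kappa$ the cost takes finitely many values, and always $c(T)\le a(T)$.

\begin{theorem}[Learning curve]\label{thm:main}
Under the assumptions of \S\ref{sec:model} and \S\ref{sec:data},
\begin{equation}\label{eq:main}
K(1)\,\PP\big(c(\mT)>\gamma\big)\ \le\ \liminf\mE\ \le\ \limsup\mE\ \le\ K(1)\,\PP\big(c(\mT)\ge\gamma\big).
\end{equation}
In particular, $\mE\to K(1)\,\PP(c(\mT)>\gamma)$ for all but finitely many $\gamma$.
\end{theorem}

\subsubsection{Kernel Regime}

Call a predictor \emph{linear} if it has the form $\sum_\mu y_\mu h_\mu(x)$, where the functions $h_\mu$ depend only on the training inputs. This class contains ridge regression and the Gaussian process posterior mean for every kernel chosen without the labels.

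\begin{corollary}\label{cor:kernel}
In the setting of Theorem \ref{thm:main}, suppose that $\gamma$ is not an integer. Put $\mE_{\rm ker}=K(1)\,\PP(a(\mT)>\gamma)$.
\begin{enumerate}
\item[(i)] The error of the best linear predictor converges to $\mE_{\rm ker}$.
\item[(ii)] If $\gamma<\min\{\nu+\max\{\nu,1\},\ \kappa+1\}$, then $\mE\to\mE_{\rm ker}$.
\item[(iii)] If $\gamma>2\nu+1$ and $\E[\sigma(Z)H_2(Z)]\ne0$, then $\limsup\mE<\mE_{\rm ker}$.
\end{enumerate}
\end{corollary}

Part (ii) allows $LP/N$ to diverge polynomially. This does not conflict with \cite{HZ24}, where the labels need not be typical for the prior. For example, the linear part of the correction to the log evidence found there is $\frac L{4N}(\|\widehat\theta_*\|^2-P)^2$, where $\widehat\theta_*$ is the minimal norm interpolant. Its leading order cancels for labels drawn from the limiting Gaussian process.

\subsubsection{Learning the Whole Network}

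\begin{corollary}\label{cor:full}
In the setting of Theorem \ref{thm:main}, suppose that $\sigma$ is not constant. Let $m_*$ be its degree, with $m_*=\infty$ if it is not a polynomial, and put
\[
\gamma_*=\max\big\{1+\nu,\ \min\{(m_*+1)\nu,\ \kappa+\nu\}\big\}.
\]
Then $\mE\to0$ if $\gamma>\gamma_*$, and $\liminf\mE>0$ if $\gamma<\gamma_*$.
\end{corollary}

For the shaped ReLU the threshold is $\max\{N_0N/L,N^2\}$, whereas the network has about $N_0N+LN^2$ weights.

As an example of a complete curve, take $\sigma(t)=\chi t^2$ with $\chi\neq0$, $L=d$, and $N=d^3$. Then $\nu=2$ and $\kappa=4$. Call a tree a caterpillar if no vertex has at least two leaves in each of three components. Trees with $a\le5$ leaves have cost $a$, larger caterpillars have cost $5$, and all other trees have cost $6$. For non-integer $\gamma$, therefore,
\[
\frac{\lim\mE}{K(1)}=\begin{cases}
\PP(a(\mT)>\gamma),&\gamma<5,\\
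\PP(\mT\text{ is not a caterpillar}),&5<\gamma<6,\\
0,&\gamma>6.
\end{cases}
\]
At $P=d^5$ the posterior learns components of arbitrarily high degree all at once. The kernel error is positive at every $\gamma$.

\subsubsection{Networks of Fixed Depth}

Now fix $L\ge1$ and a measurable activation $\phi$ of polynomial growth that does not vanish almost everywhere. Put $K_0=1$ and $K_\ell=\E\phi(\sqrt{K_{\ell-1}}Z)^2$. Define a Galton--Watson tree $\mT$ as follows. The root has one child, a vertex in layer $L$. A vertex in layer $\ell$ has $m\ge0$ children in layer $\ell-1$ with probability
\[
\big(\E[\phi(\sqrt{K_{\ell-1}}Z)H_m(Z)]\big)^2\big/(m!\,K_\ell).
\]
The leaves are the nodes in layer $0$.

\begin{theorem}\label{thm:fixed}
Let $N=d^{\nu+o(1)}$ and $P=d^{\gamma+o(1)}$ with $\nu,\gamma\in(0,\infty)$, and let the data be as in \S\ref{sec:data}. Then \eqref{eq:main} holds for this tree, with $\kappa=\nu$ in Definition \ref{def:cost} and with $K_L$ in place of $K(1)$.
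\end{theorem}

\subsection{Review of Literature}

Li, Nica, and Roy \cite{LNR22} derived the covariance SDE for shaped networks on a fixed set of inputs. The parameter $LP/N$ comes from the solution of deep linear networks in \cite{HZ23}. That article also explains heuristically that a product of $L$ Gaussian matrices has rank about $N/L$. The closest works on shaped networks are \cite{HZ24} and the article of Hanin and Jiang \cite{HJ26}. The latter covers smooth and ReLU shapings for $P<N_0$, takes $N,L\to\infty$ before $P\to\infty$, and solves the nonlinear model to first order in $LP/N$. Both allow more general labels than we do.

For random networks of fixed depth, Cui, Krzakala, and Zdeborov\'a \cite{CKZ23} predicted the Bayes error when $N$, $P$, and $N_0$ are proportional. The underlying reduction to a linear model was proved in \cite{CTBB25}. The regime $N\propto N_0$, $P\propto N_0^2$ is studied in \cite{MTMKZ24} for one quadratic layer, and by methods of statistical physics in \cite{BCNPS25}. See also \cite{NB26} for scaling laws with one hidden layer. These works resolve the curve within particular critical windows, which we do not. Our results give every plateau, at all polynomial widths and, for shaped networks, at diverging depth. The kernel staircase in Corollary \ref{cor:kernel}(i) is of the type established in \cite{GMMM21}.

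Several of our tools have precedents. Liang and Tran-Bach \cite{LT22} interpreted compositional kernels as branching processes. Expansions over trees are standard in the analysis of message passing algorithms \cite{BLM15}. Jeon and Van Roy \cite{JV22} bounded the sample complexity of random deep networks by information-theoretic arguments. The proof of Proposition \ref{prop:info} adapts the semigroup approach to transport inequalities \cite{OV00,BGL14}, and is related in spirit to Eldan's use of entropy to control covariances \cite{Eld20}. To our knowledge, the cost of a tree and the matching bounds for it are new.

\subsection{Limitations}

\begin{itemize}
\item \textbf{Data.} The labels come from the prior, the inputs are uniform on the sphere, and the noise is nonzero. We do not compute the evidence for arbitrary labels.
\item \textbf{Resolution.} We obtain the error up to $o(1)$ and the thresholds up to factors $d^{o(1)}$. When $\sigma=0$, as for the cubic activation of \cite{HZ24}, the tree is a single edge. The limiting error then falls from $K(1)$ to $0$ at $\gamma=1$, and the nonlinear corrections are below our resolution. The regime $L\propto N$ is excluded.
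\item \textbf{Computation.} The upper bounds are information-theoretic. We do not claim that an efficient algorithm attains them.
\end{itemize}

\section{Computing the Prior: Tree Diagrams}\label{sec:prior}

\subsection{Notation and Normalization}

From now on we rescale inputs to be unit vectors. Let $\bW_\ell=N^{-1/2}W^{(\ell)}$, let $w_{\ell i}$ be the $i$th row of $W^{(\ell)}$, and put $\varepsilon=\sqrt{L/N}$.

We write $X=O_*(\delta)$ if $\|X\|_{L^p}\le C_p\delta$ for every $p<\infty$, and $X=o_*(1)$ if all these norms tend to zero. Estimates are uniform in the layer. Constants may depend on the finitely many diagrams under consideration. By interpolation, a variable that is $O_*(1)$ and tends to zero in $L^1$ is $o_*(1)$.

We often use the following consequence of Burkholder's inequality. An average of $N$ conditionally iid terms of size $O_*(1)$ differs from its conditional mean by $O_*(N^{-1/2})$. The running maximum of a sum of at most $L$ such martingale differences is $O_*(\varepsilon)$.

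For a symmetric array $\Gamma$, let
\[
\He_\Gamma(z_1,\dots,z_m)=\sum_{M}\ \prod_{\{j,j'\}\in M}(-\Gamma_{jj'})\prod_{j\text{ unmatched}}z_j,
\]
where $M$ runs over the partial matchings of $\{1,\dots,m\}$. The Wick product of $w\cdot u_1,\dots,w\cdot u_m$ is
\[
[w;u_1,\dots,u_m]=\He_\Gamma(w\cdot u_1,\dots,w\cdot u_m),\qquad\Gamma_{jj'}=\ip{u_j}{u_{j'}}.
\]
It is multilinear in the $u_j$. For a standard Gaussian $w$, a function $h$ of polynomial growth, and an orthogonal projection $\Pi$, we have the standard identities \cite{Jan97}
\begin{align}
\E\,[w;u_1,\dots,u_m]\,[w;u'_1,\dots,u'_{m'}]&=\one_{m=m'}\perm\big(\ip{u_j}{u'_{j'}}\big),\label{eq:W1}\\
\E\, h(w\cdot u)\,[w;u_1,\dots,u_m]&=|u|^{-m}\,\E[h(|u|Z)H_m(Z)]\prod_j\ip u{u_j},\label{eq:W2}\\
\nabla_w[w;u_1,\dots,u_m]&=\sum_ju_j\,[w;(u_{j'})_{j'\ne j}],\label{eq:W3}\\
\E\big([w;u_1,\dots,u_m]\,\big|\,\Pi w\big)&=[w;\Pi u_1,\dots,\Pi u_m].\label{eq:W4}
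\end{align}
Here $\perm$ is the permanent.

Let $V(K)=\E\phi(\sqrt KZ)^2$. Since $\sigma$ is even, $V$ has no term of order $L^{-1/2}$. On compact subsets of $(0,\infty)$, the function $L(V(K)-K)$ converges uniformly to the right side of \eqref{eq:K}. Differentiating the Gaussian density gives $V'=1+O(1/L)$ there. Hence the iterates $K_0=1$, $K_\ell=V(K_{\ell-1})$ satisfy $K_\ell=K(\ell/L)+o(1)$. Define
\[
D_0=1,\qquad D_\ell=D_{\ell-1}\frac{\E[Z\phi(\sqrt{K_{\ell-1}}Z)]}{\sqrt{K_{\ell-1}}},\qquad q_\ell=\frac{K_\ell}{D_\ell^2}.
\]
Then $D_\ell/D_{\ell-1}=1+O(1/L)$. Separating the first Hermite component of $\phi$ gives $q_\ell/q_{\ell-1}=1+\lambda(\ell/L)/L+o(1/L)$. Thus $q_\ell=q(\ell/L)+o(1)$ and $D_\ell=D(\ell/L)+o(1)$, where
\[
q(s)=\exp\int_0^s\lambda,\qquad D(s)=\sqrt{K(s)/q(s)}.
\]
The normalized representations $u_0=x$, $u_\ell=x^{(\ell)}/(D_\ell\sqrt N)$ satisfy
\[
u_\ell=N^{-1/2}\phi_\ell(W^{(\ell)}u_{\ell-1}),\qquad \phi_\ell(z)=\phi(D_{\ell-1}z)/D_\ell,\qquad f=D_LW^{(L+1)}u_L.
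\]
Finally, define continuous functions of $s$ by
\begin{equation}\label{eq:alpha}
\alpha_m=D^{-1}q^{-m/2}\,\E[\sigma(\sqrt KZ)H_m(Z)],\qquad\text{so that}\qquad\alpha_m^2=m!\,\lambda_m\,q^{1-m}.
\end{equation}

\subsection{Diagrams}

Fix an integer $B$ and divide $[0,1]$ into equal consecutive intervals $J_1,\dots,J_B$. The $b$th \emph{block} of layers is $I_b=\{2\le\ell\le L:\ell/L\in J_b\}$.

\begin{definition}
A \emph{diagram} is a finite tree of the same form as $\mT$ whose vertices have even numbers of children and carry distinct labels $b(v)\in\{1,\dots,B\}$. Leaves have label $0$ and the root has label $B+1$. The label of a parent must exceed that of each child by at least $2$. Diagrams are taken up to label-preserving isomorphism.
\end{definition}

Let $\pi_T$ be the probability that $\mT$ becomes $T$ when each branching time is replaced by the index of its interval. Almost surely the branching times are distinct and lie in $(0,1)$. So for each $\eta>0$ there are a value of $B$ and a finite set $\mathfrak T$ of diagrams with $\sum_{T\in\mathfrak T}\pi_T\ge1-\eta$.

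Suppose that $v$ has $m(v)$ children, of which $l(v)$ are leaves. The children can be ordered in $m(v)!/l(v)!$ distinguishable ways. A particle travels from $s$ to $s'<s$ without replacement with probability $q(s')/q(s)$. Multiplying these factors and using \eqref{eq:alpha} gives
\begin{equation}\label{eq:pi}
\pi_T=\frac1{q(1)}\prod_v\omega(v),\qquad\omega(v)=\frac1{l(v)!}\int_{J_{b(v)}}\alpha_{m(v)}(s)^2\,ds .
\end{equation}

We attach vectors $u_{v,\ell}(x)$ to the non-root nodes. For a leaf, $u_{v,\ell}=\bW_\ell\cdots\bW_1x$. For a vertex with children $v_1,\dots,v_m$, set $u_{v,0}=0$ and
\begin{equation}\label{eq:diagram}
(u_{v,\ell})_i=\frac{w_{\ell i}\cdot u_{v,\ell-1}}{\sqrt N}+\frac{\alpha_{v,\ell}}{\sqrt{NL}}\,[w_{\ell i};u_{v_1,\ell-1},\dots,u_{v_m,\ell-1}],\qquad
\alpha_{v,\ell}=\one_{\ell\in I_{b(v)}}\frac{\alpha_m(\ell/L)}{l(v)!}.
\end{equation}
If $v_*$ is the child of the root, write $u_T=u_{v_*,L}$. The \emph{output} of the diagram is
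\[
f_T(x)=D(1)\,W^{(L+1)}u_T(x).
\]
It is a homogeneous polynomial in $x$ of degree $a(T)$. We write $T_v$ for the subtree formed by $v$ and its descendants.

We also need vectors that describe the part of the tree above a node. Let $\ell\ge1$ be a layer before the block of the parent of $v$, or any hidden layer if the parent is the root. To \emph{graft} a vector $\xi\in\R^N$ at $(v,\ell)$ is to replace $u_{v,\ell'}$ by $\bW_{\ell'}\cdots\bW_{\ell+1}\xi$ for all $\ell'\ge\ell$. The resulting output is linear in $\xi$, and we write it as
\[
\sqrt N\,\ip{g_{v,\ell}(x)}{\xi}.
\]
The \emph{backward vector} $g_{v,\ell}(x)$ is homogeneous in $x$ of degree $a(T)-a(T_v)$.

\subsection{Moments and Overlaps}

\begin{lemma}\label{lem:moments}
The variables $|u_{v,\ell}(x)|$ and $f_T(x)$ are $O_*(1)$. Suppose that a vector $\xi$ grafted at layer $\ell$ depends only on the first $\ell$ layers and on independent auxiliary randomness. If $|\xi|$ is $O_*(1)$, respectively $o_*(1)$, then so is the output. These statements remain true if a bounded number of the vectors are multiplied by orthogonal projections determined by the weights up to their layers.
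\end{lemma}

\begin{proof}
For a vertex $v$, put $A_\ell=\one_{\ell\in I_{b(v)}}\prod_j|u_{v_j,\ell-1}|^2$. By \eqref{eq:W1} and $m\ne1$,
\[
|u_{v,\ell}|^2=|u_{v,\ell-1}|^2+O(A_\ell/L)+\Delta_\ell ,
\]
where $\Delta_\ell$ is a martingale difference. For $p\ge2$, write $Y_\ell=\||u_{v,\ell}|^2\|_{L^p}$. Then $\|\Delta_\ell\|_{L^p}\le C_pN^{-1/2}(Y_{\ell-1}+\|A_\ell\|_{L^p})$. Starting from any layer $\ell_0$, Burkholder's inequality and $L\le N$ give
\[
Y_\ell^2\le C_p\Big(Y_{\ell_0}^2+\max_j\|A_j\|_{L^p}^2+\frac1N\sum_{\ell_0\le j<\ell}Y_j^2\Big).
\]
By Gr\"onwall's inequality, $Y_\ell\le C_p(Y_{\ell_0}+\max_j\|A_j\|_{L^p})$. The same estimate with $A=0$ applies to leaves and grafts. A projection only decreases the norm, and we restart the estimate after it. Induction up the tree and H\"older's inequality prove the assertions for the vectors. The readout is an independent Gaussian vector, which gives the assertions for the outputs.
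\end{proof}

\begin{lemma}\label{lem:overlap}
Let $x,x'$ be unit vectors and $t=\ip x{x'}$.
\begin{enumerate}
\item[(a)] Let $v\in T$ and $v'\in T'$ be non-root nodes, and let $\ell$ be at or after the ends of their blocks. Then
\[
\ip{u_{v,\ell}(x)}{u_{v',\ell}(x')}=\one_{T_v\cong T'_{v'}}\,\Omega_v\,t^{a(T_v)}+O_*(\varepsilon),
\]
where $\Omega_v$ is deterministic and converges to the product of $\omega$ over the vertices of $T_v$.
\item[(b)] We have $\ip{g_{v,\ell}(x)}{g_{v,\ell}(x')}=O_*\big(|t|^{a(T)-a(T_v)}+\varepsilon\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The overlap starts at $t$ if both nodes are leaves, and at $0$ otherwise. Its martingale part is $O_*(\varepsilon)$. By \eqref{eq:W1}, its drift vanishes unless $v$ and $v'$ are vertices with the same label and the same number of children. In that case the drift at layer $\ell$ is
\[
L^{-1}\alpha_{v,\ell}\,\alpha_{v',\ell}\,\perm\big(\ip{u_{v_j,\ell-1}(x)}{u_{v'_{j'},\ell-1}(x')}\big).
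\]
By induction, up to $O_*(\varepsilon)$ the permanent only counts bijections that match isomorphic subtrees. There are $l(v)!$ of these if $T_v\cong T'_{v'}$, and none otherwise. Summing over the block gives a Riemann sum for $\omega(v)$.

(b) Let $\xi,\xi'$ be independent uniform unit vectors in $\R^N$, independent of the weights. Write $u(\xi,x)$ for the value of $u_T(x)$ after grafting $\xi$. Each of $\xi,\xi'$ has overlap $O_*(N^{-1/2})$ with the other and with every ungrafted vector at layer $\ell$. These overlaps have no drift afterward. Applying the recursion in (a) along the ancestors of $v$ gives
\[
\ip{u(\xi,x)}{u(\xi,x')}=O_*\big(|t|^{a(T)-a(T_v)}+\varepsilon\big),\qquad\ip{u(\xi,x)}{u(\xi',x)}=O_*(\varepsilon).
\]
Let $w$ be the readout vector and $A=\E_\xi[u(\xi,x)u(\xi,x')^T]$. Then
\[
\ip{g_{v,\ell}(x)}{g_{v,\ell}(x')}=D(1)^2\,w^TAw .
\]
Given $A$, the $L^p$ norm of $w^TAw$ is at most $|\tr A|+C_p\|A\|_F$. The first overlap estimate bounds $\tr A$. The second bounds
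\[
\|A\|_F^2=\E_{\xi,\xi'}\big[\ip{u(\xi,x)}{u(\xi',x)}\ip{u(\xi,x')}{u(\xi',x')}\big]
\]
by $O_*(\varepsilon^2)$.
\end{proof}

Let $x,x'$ now be independent uniform inputs. We say that a random vector-valued function $\zeta$ has \emph{exponent} $r$ if
\[
|\zeta(x)|=O_*(1),\qquad\ip{\zeta(x)}{\zeta(x')}=O_*(d^{-r/2+o(1)}).
\]
Since $t=O_*(d^{-1/2})$, Lemma \ref{lem:overlap} shows that
\begin{equation}\label{eq:exponents}
u_{v,\ell}\text{ has exponent }\rho(a(T_v)),\qquad g_{v,\ell}\text{ has exponent }\rho(a(T)-a(T_v)),
\end{equation}
for the layers covered by that lemma.

\begin{lemma}\label{lem:exponent}
Let $\zeta,\zeta'$ have exponents $r,r'$, and let $\Pi$ be a random orthogonal projection. Suppose that $(\zeta,\zeta',\Pi)$ is independent of $(x,x')$. Then
\[
\ip{\Pi\zeta(x)}{\Pi\zeta'(x')}=O_*(d^{-(r+r')/4+o(1)}).
\]
If $\Pi$ has rank at most $Cd^{r''}$ with $r''<r$, then $|\Pi\zeta(x)|=o_*(1)$.
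\end{lemma}

\begin{proof}
For even $p$, put $M=\E_x\zeta(x)^{\otimes p}$ and $M'=\E_x\zeta'(x)^{\otimes p}$. Then
\[
\E_{x,x'}\ip{\Pi\zeta(x)}{\Pi\zeta'(x')}^p=\ip{\Pi^{\otimes p}M}{M'}\le|M|\,|M'|,\qquad|M|^2=\E_{x,x'}\ip{\zeta(x)}{\zeta(x')}^p.
\]
Cauchy--Schwarz gives the first claim. For the second, take $p=2$ and note that $\E_x|\Pi\zeta(x)|^2=\tr(\Pi M)\le(\operatorname{rank}\Pi)^{1/2}|M|$.
\end{proof}

\subsection{Expansion of the Network}

\begin{proposition}\label{prop:expansion}
For every finite set $\mathfrak T$ of diagrams, possibly empty,
\[
\Big\|\sum_{T\in\mathfrak T}f_T\Big\|^2\to K(1)\sum_{T\in\mathfrak T}\pi_T,\qquad
\Big\|\bar f-\sum_{T\in\mathfrak T}f_T\Big\|^2\to K(1)\Big(1-\sum_{T\in\mathfrak T}\pi_T\Big).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:overlap}(a) and \eqref{eq:pi}, $\ip{u_T(x)}{u_{T'}(x)}=\one_{T=T'}q(1)\pi_T+o_*(1)$. This proves the first limit.

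Fix $x$, and let $\theta$ be the first layer at which $\big||u_\ell|^2-q_\ell\big|>\sqrt\varepsilon$. Since $V'=1+O(1/L)$, for $\ell\le\theta$ we have
\[
|u_\ell|^2-q_\ell=(1+O(1/L))\,(|u_{\ell-1}|^2-q_{\ell-1})+\Delta_\ell,
\]
with martingale differences $\Delta_\ell\one_{\ell\le\theta}=O_*(N^{-1/2})$. By Gr\"onwall's inequality, the largest deviation up to $\min\{\theta,L\}$ is $O_*(\varepsilon)$. Thus $\PP(\theta\le L)$ is smaller than any power of $1/d$.

Next consider $X_{v,\ell}=\ip{u_\ell}{u_{v,\ell}}$, stopped at $\theta$. Its martingale part is $O_*(\varepsilon)$, and we compute its drift from \eqref{eq:W2}. Put
\[
h_{m,\ell}(r)=r^{-m/2}\,\E[\phi_\ell(\sqrt rZ)H_m(Z)].
\]
The choice of $D_\ell$ gives $h_{1,\ell}(q_{\ell-1})=1$. Evenness of $\sigma$ gives $h_{1,\ell}'=O(1/L)$ near that point. For even $m$ and $r=q_{\ell-1}+o(1)$, we have $h_{m,\ell}(r)=L^{-1/2}(\alpha_m(\ell/L)+o(1))$. Hence the drift at a layer $\ell\le\theta$ is
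\[
o(1/L)\,X_{v,\ell-1}+L^{-1}\alpha_{v,\ell}\big(\alpha_m(\ell/L)+o(1)\big)\prod_jX_{v_j,\ell-1}.
\]
For a leaf, the second term is absent and $X_{v,0}=1$. Induction up the tree gives $\ip{u_L}{u_T}=\prod_v\omega(v)+o_*(1)=q(1)\pi_T+o_*(1)$ on the event $\{\theta>L\}$. On that event,
\[
\Big|u_L-\sum_{T\in\mathfrak T}u_T\Big|^2=q(1)\Big(1-\sum_{T\in\mathfrak T}\pi_T\Big)+o_*(1).
\]
Now average over the readout. On $\{\theta>L\}$ the output $f(x)$ is conditionally Gaussian with bounded variance, so clipping changes it by $o(1)$ in $L^2$. The complementary event contributes $o(1)$, because $|\bar f|\le d$ and $f_T(x)=O_*(1)$.
\end{proof}

\subsection{Bottlenecks}

Put $k=\lceil(N/L)\log L\rceil$. Then $k=d^{\nu+o(1)}$ and $k=o(N)$. Let $\bW_{I_b}$ be the ordered product of the matrices in block $I_b$.

\begin{lemma}\label{lem:bottleneck}
There is an orthogonal projection $\Pi_b$ of rank $k$, determined by the weights in $I_b$, with the following property. If $\xi$ is independent of these weights and $|\xi|=O_*(1)$, then $|(1-\Pi_b)\bW_{I_b}\xi|=o_*(1)$.
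\end{lemma}

\begin{proof}
Fix a $k$-dimensional subspace $E\subset\R^N$, and let $\Pi_b$ project onto $\bW_{I_b}E$. The restrictions of a Gaussian matrix to a subspace and to its orthogonal complement are independent. Each layer therefore multiplies the squared distance between the image of $\xi$ and the image of $E$ by an independent copy of $\chi^2_{N-k}/N$. The expected final squared distance is at most $e^{-k|I_b|/N}\E|\xi|^2$, which tends to zero. Higher moments are bounded by the estimate for linear propagation in the proof of Lemma \ref{lem:moments}.
\end{proof}

Every edge of a diagram crosses the whole block just before the block of its upper node. We call this the \emph{bottleneck} of the edge.

\section{Information and the Tangent Kernel}

Let $w$ be a standard Gaussian vector, and let $F(w,x)$ be a polynomial in $w$ and $x$. Its tangent kernel is
\[
\Theta(x,x')=\ip{\nabla_wF(w,x)}{\nabla_wF(w,x')}.
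\]

\begin{proposition}\label{prop:info}
Let $Y$ be an observation whose mutual information with $w$ is $\mathcal I<\infty$. Suppose that for almost every $y$, the law of $w$ given $Y=y$ has a bounded density $h_y$ with respect to the Gaussian measure. Then
\[
\big\|\E[F\mid Y]-\E_wF\big\|^2\le4\sqrt{\mathcal I\cdot\E\,\Theta(x,x')^2},
\]
where $x,x'$ are independent uniform inputs, independent of $(w,Y)$.
\end{proposition}

\begin{proof}
Regard $F$ as a map from $w$ to a finite-dimensional subspace of $L^2(S^{d-1})$, and let $J$ be its Jacobian. In terms of the Schatten $4$-norm,
\[
\Lambda:=\E\,\Theta(x,x')^2=\E\|J^*J\|_F^2=\E\|J\|_{S_4}^4 .
\]
Let $U_t$ be the Ornstein--Uhlenbeck semigroup, and put $w_t=e^{-t}w+\sqrt{1-e^{-2t}}\,w'$, with $w'$ an independent standard Gaussian. Given $Y$, the vector $w_t$ has density $U_th_Y$. Set
\[
v_t=\nabla\log U_th_Y(w_t),\qquad J_t=\nabla U_tF(w_t)=e^{-t}\,\E[J\mid w_t].
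\]
The covariance identity for $U_t$ and de Bruijn's identity \cite{BGL14} give
\begin{equation}\label{eq:semigroup}
\E[F\mid Y]-\E_wF=2\int_0^\infty\E[J_tv_t\mid Y]\,dt,\qquad\int_0^\infty\E|v_t|^2\,dt=\mathcal I .
\end{equation}
Differentiating the Gaussian transition density shows that
\[
v_t=\frac{e^{-t}}{1-e^{-2t}}\big(\E[w\mid w_t,Y]-\E[w\mid w_t]\big).
\]
The conditional covariance of $w$ given $w_t$ is $(1-e^{-2t})\mathrm{Id}$. Hence $\Sigma_t=\E[v_tv_t^T\mid w_t]$ has operator norm at most $1/(e^{2t}-1)\le1/(2t)$. It follows that $\E\|\Sigma_t\|_F^2\le\E|v_t|^2/(2t)$. Jensen's inequality gives $\E\|J_t\|_{S_4}^4\le e^{-4t}\Lambda$. Therefore
\[
\E|J_tv_t|^2=\E\tr(J_t^*J_t\Sigma_t)\le e^{-2t}\Lambda^{1/2}\big(\E|v_t|^2/(2t)\big)^{1/2}.
\]
Insert this in \eqref{eq:semigroup} and apply the inequalities of Minkowski and H\"older:
\[
\big\|\E[F\mid Y]-\E_wF\big\|\le2(\Lambda\mathcal I)^{1/4}\Big(\int_0^\infty e^{-4t/3}(2t)^{-1/3}dt\Big)^{3/4}.
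\]
The integral equals $2^{-1/3}(3/4)^{2/3}\Gamma(2/3)$, which is less than $1$.
\end{proof}

\begin{corollary}\label{cor:invisible}
Extend the probability space of the weights in any way that is independent of the inputs and the label noise. Let $\mG$ be a $\sigma$-field on this extension, and let $w$ be standard Gaussian given $\mG$. Let $F$ be a polynomial in $w$ and $x$ with $\mG$-measurable coefficients and $\|F\|<\infty$. Suppose that
\[
\|\E[F\mid\mG]\|\to0,\qquad\E\,\Theta(x,x')^2\le d^{-c+o(1)}\quad\text{for some }c>\gamma .
\]
Then $\|\E[F\mid\mD]\|\to0$.
\end{corollary}

\begin{proof}
Condition on $\mG$ and on the training inputs. The labels are a vector in $[-d,d]^P$ plus independent Gaussian noise. So the posterior densities are bounded, and the capacity of the Gaussian channel gives $\mathcal I\le\frac P2\log(1+\beta d^2)=d^{\gamma+o(1)}$. Proposition \ref{prop:info} and Jensen's inequality give $\|\E[F\mid\mG,\mD]-\E[F\mid\mG]\|\to0$. Take the conditional expectation given $\mD$.
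\end{proof}

\section{Analysis of the Posterior}

\subsection{Expensive Diagrams Are Invisible}

\begin{proposition}\label{prop:expensive}
If $c(T)>\gamma$, then $\|\E[f_T\mid\mD]\|\to0$.
\end{proposition}

We treat leaves and vertices separately. Write $a=a(T)$.

\subsubsection{Proof for an Expensive Leaf}

Apply Corollary \ref{cor:invisible} to $F=f_T$ and $w=W^{(1)}$, with $\mG$ generated by the other layers. By rotation invariance, $\E[f_T(x)\mid\mG]$ does not depend on $x$. Its second moment is therefore at most $\E[f_T(x)f_T(x')]$. This tends to zero by Lemma \ref{lem:overlap}(a), since $a\ge1$. The matrix $W^{(1)}$ enters only through the leaves, so
\[
\Theta(x,x')=\ip x{x'}\sum_{v,v'\text{ leaves}}\ip{g_{v,1}(x)}{g_{v',1}(x')}.
\]
By \eqref{eq:exponents} and Lemma \ref{lem:exponent}, $\E\Theta^2\le d^{-1-\rho(a-1)+o(1)}$. The exponent is the cost of a leaf, so the corollary applies. \qed

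\subsubsection{Proof for an Expensive Vertex}

Let $v$ be a vertex with $c(v)>\gamma$, children $v_1,\dots,v_m$, and block $I=I_{b(v)}$. We vary the weights in a way that changes this vertex and preserves the rest of the diagram.

\medskip\noindent\textbf{Step 1: rotating the neurons.}
For $\ell\in I$, put
\[
\zeta_{0,\ell}=g_{v,\ell},\qquad\zeta_{j,\ell}=u_{v_j,\ell}\quad(1\le j\le m).
\]
The function $\zeta_{j,\ell}$ is homogeneous of degree $a_j$ and has exponent $\rho_j:=\rho(a_j)$. The output is linear in the source terms of \eqref{eq:diagram} at $v$, so
\begin{equation}\label{eq:vertexsum}
f_T=\frac1{\sqrt{NL}}\sum_{\ell\in I}\sum_{i=1}^N\alpha_{v,\ell}\He_{\Gamma_\ell}\big(\sqrt N(\zeta_{0,\ell})_i,\dots,\sqrt N(\zeta_{m,\ell})_i\big).
\end{equation}
Here $(\Gamma_\ell)_{0j}=0$, and $(\Gamma_\ell)_{jj'}=\ip{u_{v_j,\ell-1}}{u_{v_{j'},\ell-1}}$ for $j,j'\ge1$.

Let $\Gamma_\ell^*$ be the Gram matrix of $\zeta_{0,\ell},\dots,\zeta_{m,\ell}$. Only off-diagonal entries enter $\He$, and for these
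\begin{equation}\label{eq:gram}
\Gamma^*_\ell-\Gamma_\ell=O_*(N^{-1/2}).
\end{equation}
For $j,j'\ge1$ this is the fluctuation across one layer. For the entry $(0,j)$, the number $\sqrt N\ip{\zeta_{0,\ell}}{\zeta_{j,\ell}}$ is the output obtained by grafting $u_{v_j,\ell}$ at $(v,\ell)$. It is $O_*(1)$ by Lemma \ref{lem:moments}.

Realize the weights as
\[
W^{(\ell)}=Q_\ell\widetilde W^{(\ell)}Q_{\ell-1}^T .
\]
Here $\widetilde W$ has the prior law, the $Q_\ell$ with $\ell\in I$ are independent Haar orthogonal matrices independent of $\widetilde W$, and every other $Q_\ell$ is the identity. Then $W$ also has the prior law. The rotations cancel along linear paths and preserve inner products, and no other vertex acts in $I$. Marking quantities computed from $\widetilde W$ by a tilde, we conclude that
\[
\zeta_{j,\ell}=Q_\ell\widetilde\zeta_{j,\ell},
\]
and that $\Gamma_\ell$ and $\Gamma^*_\ell$ depend only on $\widetilde W$ and $x$.

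\medskip\noindent\textbf{Step 2: replacing the rotations by Gaussian matrices.}
We claim that there is a subspace $E_\ell$ of dimension at most $(m+1)k$, determined by $\widetilde W$, such that each $\widetilde\zeta_{j,\ell}(x)$ is at distance $o_*(1)$ from $E_\ell$. We omit tildes in checking this.

For $j\ge1$, apply Lemma \ref{lem:bottleneck} at the bottleneck of the edge above $v_j$, and propagate the range of the projection to layer $\ell$. For $j=0$, let $I_b$ be the bottleneck of the edge above $v$, let $\ell'$ be its last layer, and put $M=\bW_{\ell'}\cdots\bW_{\ell+1}$. Then $g_{v,\ell}=M^Tg_{v,\ell'}$. For an independent uniform unit vector $\xi$,
\[
|M^T(1-\Pi_b)g_{v,\ell'}|^2=\E_\xi\big(\sqrt N\ip{g_{v,\ell'}}{(1-\Pi_b)M\xi}\big)^2=o_*(1),
\]
by Lemmas \ref{lem:moments} and \ref{lem:bottleneck}. So $g_{v,\ell}$ is close to the range of $M^T\Pi_b$, which proves the claim.

We now use the Bartlett decomposition. Let $R$ be upper triangular with independent entries, where $R_{ij}\sim\mathcal N(0,1/N)$ for $i<j$, $R_{ii}>0$, and $NR_{ii}^2\sim\chi^2_{N-i+1}$. If $Q$ is an independent Haar matrix, then $\sqrt NQR$ is a standard Gaussian matrix.

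Given $\widetilde W$, take independent matrices $R_\ell$ with this law, each written in an orthonormal basis that begins with a basis of $E_\ell$. Take them independent of the $Q_\ell$, and put $G_\ell=\sqrt NQ_\ell R_\ell$. Given $\widetilde W$, the $G_\ell$ are independent standard Gaussian matrices. For a unit vector $\zeta\in E_\ell$, the description of the entries gives $\E|R_\ell\zeta-\zeta|^2\le Ck/N=o(1)$. For any unit vector $\zeta$, we have $|R_\ell\zeta|=N^{-1/2}|G_\ell\zeta|=O_*(1)$. Hence
\begin{equation}\label{eq:bartlett}
|R_\ell\widetilde\zeta_{j,\ell}-\widetilde\zeta_{j,\ell}|=o_*(1).
\end{equation}
Writing $G_{\ell i}$ for the rows of $G_\ell$, define
\[
F=\frac1{\sqrt{NL}}\sum_{\ell\in I}\sum_{i=1}^N\alpha_{v,\ell}\,[G_{\ell i};\widetilde\zeta_{0,\ell},\dots,\widetilde\zeta_{m,\ell}].
\]
This is \eqref{eq:vertexsum} with $\widetilde\zeta_{j,\ell}$ replaced by $R_\ell\widetilde\zeta_{j,\ell}$ and $\Gamma_\ell$ replaced by $\Gamma_\ell^*$.

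Condition on $\widetilde W$, the $R_\ell$, and $x$. Since $m+1$ is odd, the $(\ell,i)$ summand of $f_T-F$ is an odd function of the $i$th row of $Q_\ell$. Haar measure is invariant under changing the sign of one row, so distinct summands are orthogonal. By \eqref{eq:gram}, \eqref{eq:bartlett}, and the moment bounds for a uniform unit vector, each summand is $(NL)^{-1/2}o_*(1)$. Thus
\[
\|f_T-F\|\to0 .
\]

\medskip\noindent\textbf{Step 3: revealing the directions of low rank.}
We omit the tildes on the $\zeta_{j,\ell}$ again. Let $\bar\rho=\max_j\rho_j$ and $\mathcal J=\{j:\rho_j=\bar\rho\}$. Let $S_\ell$ be the span of all the vectors $\zeta_{j,\ell}(x)$ with $j\notin\mathcal J$ and $x$ on the sphere. For such $j$ we have $a_j=\rho_j<\bar\rho$, and the values of $\zeta_{j,\ell}$ span a space of dimension at most $d^{a_j}$. Lemma \ref{lem:exponent} therefore gives
\[
|\Pi_{S_\ell}\zeta_{j,\ell}(x)|=o_*(1)\qquad(j\in\mathcal J).
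\]
Let $\mG$ be generated by $\widetilde W$ and the matrices $G_\ell\Pi_{S_\ell}$. Let $w$ consist of the restrictions of the $G_\ell$ to $S_\ell^\perp$. By \eqref{eq:W4}, \eqref{eq:W1}, and the independence of the rows,
\[
\|\E[F\mid\mG]\|^2\le C\max_{\ell\in I}\E\prod_j|\Pi_{S_\ell}\zeta_{j,\ell}(x)|^2\to0 .
\]

\medskip\noindent\textbf{Step 4: the tangent kernel.}
Put $\Psi_{j\ell i}(x)=[G_{\ell i};(\zeta_{j',\ell}(x))_{j'\ne j}]$. By \eqref{eq:W3},
\[
\Theta(x,x')=\frac1{NL}\sum_{\ell,i}\alpha_{v,\ell}^2\sum_{j,j'\in\mathcal J}\ip{\Pi_{S_\ell^\perp}\zeta_{j,\ell}(x)}{\Pi_{S_\ell^\perp}\zeta_{j',\ell}(x')}\,\Psi_{j\ell i}(x)\,\Psi_{j'\ell i}(x').
\]
Given $\widetilde W,x,x'$, the summands indexed by $(\ell,i)$ are independent. By \eqref{eq:W1}, the conditional mean of a summand is a sum of boundedly many products of $m+1$ overlaps. In each product, every index $0,\dots,m$ appears once at $x$ and once at $x'$. Lemma \ref{lem:exponent} and H\"older's inequality bound each product by $O_*(d^{-\sum_j\rho_j/2+o(1)})$.

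Each summand is itself $O_*(d^{-\bar\rho/2+o(1)})$, because its first factor only involves indices in $\mathcal J$. Adding the squared mean and the variance gives
\[
\E\Theta^2\le d^{-\sum_j\rho_j+o(1)}+\frac{d^{-\bar\rho+o(1)}}{NL}=d^{-c(v)+o(1)}.
\]
Corollary \ref{cor:invisible} gives $\|\E[F\mid\mD]\|\to0$. Together with Step 2, this proves Proposition \ref{prop:expensive}. \qed

\subsection{Cheap Diagrams Have Few Parameters}

\begin{proposition}\label{prop:cheap}
For every diagram $T$ there is a deterministic family of functions $F_\vartheta(x)$, polynomial of bounded degree in $\vartheta\in\R^p$, with $p\le d^{c(T)+o(1)}$ and the following property. For a suitable $\vartheta$ depending on the weights, $\|f_T-F_\vartheta\|\to0$.
\end{proposition}

\begin{proof}
Write $a=a(T)$. If $a\le\nu+1$, then $c(T)=a$, and we use all homogeneous polynomials of degree $a$. Assume from now on that $a>\nu+1$.

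\medskip\noindent\textbf{Step 1: a tensor network.}
On each edge, insert the projection $\Pi_b$ at the end of its bottleneck. Do this one edge at a time. Each insertion changes the output by the output of a graft, whose norm is $o_*(1)$ by Lemma \ref{lem:bottleneck}. By Lemma \ref{lem:moments}, the total change is $o_*(1)$.

Choose orthonormal bases for the ranges of the projections. The modified output is a contraction of tensors over $T$, with the space $\R^k$ on each edge. A leaf carries a $k\times d$ matrix applied to $x$, and the root carries a vector. By \eqref{eq:diagram}, a vertex $v$ carries a multilinear form
\begin{equation}\label{eq:tensor}
(s_0,\dots,s_m)\mapsto\sum_{\ell\in I_{b(v)}}\sum_{i=1}^N(z_{0\ell i}\cdot s_0)\,\He_{\Gamma_\ell(s)}(z_{1\ell i}\cdot s_1,\dots,z_{m\ell i}\cdot s_m),\qquad\Gamma_\ell(s)_{jj'}=s_j^TA_{\ell jj'}s_{j'}.
\end{equation}
The vectors $z_{j\ell i}$ and matrices $A_{\ell jj'}$ do not depend on $x$.

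A form of this type keeps its type when its arguments are composed with linear maps. Suppose that its arguments have dimensions $k_0,\dots,k_m$, with maximum $\bar k$. It can be specified by its $\prod_jk_j$ entries. It can also be specified by the $O(NL\bar k+L\bar k^2)$ coordinates of the vectors and matrices in \eqref{eq:tensor}. Both parametrizations are polynomial of bounded degree. If $k_j\le d^{\rho(a_j)+o(1)}$, then $\bar k\le Nd^{o(1)}$, and the smaller parametrization has at most $d^{c(v)+o(1)}$ parameters.

\medskip\noindent\textbf{Step 2: contracting the small branches.}
Call an edge \emph{wide} if each of its two sides contains more than $\nu$ leaves. An edge between two wide edges is wide. So the wide edges, if there are any, form a connected subtree, which we call the \emph{core}. Each branch attached to the core contains at most $\nu$ leaves. The core does not contain the root.

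If no edge is wide, orient each edge away from a side with at most $\nu$ leaves, and take a sink of this orientation as the core. Again each attached branch has at most $\nu$ leaves. The sink is neither a leaf nor the root, because $a>\nu+1$.

A branch with $a_j\le\nu$ leaves contracts to a vector $Ax^{\otimes a_j}$, where the matrix $A$ does not depend on $x$. Absorb $A$ into the adjacent core tensor. The corresponding argument now has dimension $d^{a_j}$ and is evaluated at $x^{\otimes a_j}$. An argument along a wide edge has dimension $k=d^{\nu+o(1)}$.

Thus every core vertex $v$ needs at most $d^{c(v)+o(1)}$ parameters. A leaf in the core needs $kd=d^{1+\nu+o(1)}$, which matches its cost. Contracting these tensors over the core gives the required family.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:assembly}

Fix $\eta>0$ and a finite set $\mathfrak T$ of diagrams of positive probability with $\sum_{T\in\mathfrak T}\pi_T\ge1-\eta$. Write
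\[
\bar f=f_<+f_=+f_>+r,
\]
where the first three terms collect the diagrams in $\mathfrak T$ of cost less than, equal to, and greater than $\gamma$. Proposition \ref{prop:expansion} gives $\|\bar f\|^2\to K(1)$ and $\limsup\|r\|^2\le K(1)\eta$.

\medskip\noindent\textbf{Lower bound.}
Put $\widehat f=\E[\bar f\mid\mD]$. By Propositions \ref{prop:expensive} and \ref{prop:expansion},
\[
\limsup\|\widehat f\|\le\lim\|f_<+f_=\|+\sqrt{K(1)\eta}\le\sqrt{K(1)\,\PP(c(\mT)\le\gamma)}+\sqrt{K(1)\eta}.
\]
Since $\mE=\|\bar f\|^2-\|\widehat f\|^2$, letting $\eta\to0$ proves the first inequality in \eqref{eq:main}.

\medskip\noindent\textbf{Upper bound.}
Add the families of Proposition \ref{prop:cheap} for the diagrams in $f_<$. The resulting family is polynomial of bounded degree in $p\le d^{\gamma-\delta}$ parameters, for some $\delta>0$. Let $\mathcal F$ consist of its members clipped to $[-\log d,\log d]$.

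Warren's bound on sign patterns shows that a family which is polynomial of bounded degree in $p$ parameters has pseudo-dimension $O(p)$ \cite{War68,AB99}. Clipping does not increase the pseudo-dimension. Condition on the weights, and apply the uniform entropy bound and maximal inequality for such classes \cite[Theorems 2.6.7 and 2.14.1]{VW96}, with envelope $2\log d\,(\log d+|y|)$. Since $\E y^2$ is bounded, this gives
\[
\E\sup_{F\in\mathcal F}\Big|\frac1P\sum_\mu\big(F(x_\mu)^2-2y_\mu F(x_\mu)\big)-\E_x\big[F(x)^2-2\bar f(x)F(x)\big]\Big|\le C\log^2d\,\sqrt{p/P}\to0 .
\]
Approximate least squares over $\mathcal F$ therefore has error at most
\[
\E\inf_{F\in\mathcal F}\E_x(F(x)-\bar f(x))^2+o(1)\le\|\bar f-f_<\|^2+o(1).
\]
The last step uses Proposition \ref{prop:cheap}. Clipping has a negligible effect because $f_<(x)=O_*(1)$. The Bayes error is no larger than this, so Proposition \ref{prop:expansion} gives
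\[
\limsup\mE\le K(1)\big(\PP(c(\mT)\ge\gamma)+\eta\big).
\]
Let $\eta\to0$. \qed

\begin{remark}[The posterior mean]
Suppose that $\PP(c(\mT)=\gamma)=0$, so that $f_==0$. In the inner product associated with $\|\cdot\|$, Proposition \ref{prop:expensive} gives $\ip{\widehat f}{f_>}\to0$. Hence $\ip{\widehat f}{f_<}=\|\widehat f\|^2+O(\sqrt\eta)+o(1)$. The theorem gives $\|f_<\|^2=\|\widehat f\|^2+O(\eta)+o(1)$. Thus $\limsup\|\widehat f-f_<\|^2=O(\sqrt\eta)$. In this sense the posterior mean is the sum of the cheap diagrams.
\end{remark}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
(i) The law of $\sum_{T\in\mathfrak T}f_T$ is rotation invariant. Its covariance kernel is therefore a finite sum $\sum_je_jQ_j(t)$. Here $e_j$ is its mean squared norm in the spherical harmonics of degree $j$, and $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. We have $Q_j(t)\to t^j$. By Lemma \ref{lem:overlap}(a), the kernel converges to $K(1)\sum_T\pi_Tt^{a(T)}$. Comparing coefficients and using Proposition \ref{prop:expansion}, we see that the mean squared norm of $\bar f$ in degree $j$ converges to $K(1)\PP(a(\mT)=j)$.

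A linear predictor lies in a subspace of dimension at most $P$ that is independent of $\bar f$. The covariance operator of $\bar f$ is scalar on each harmonic space. The harmonic spaces of degree $j>\gamma$ have dimension at least a constant times $d^{\lceil\gamma\rceil}$. The sum of the $P$ largest eigenvalues is thus at most $K(1)\PP(a(\mT)<\gamma)+o(1)$, which proves the lower bound.

For the upper bound, let $\mathcal K$ be the reproducing kernel of the polynomials of degree less than $\gamma$ on the sphere. The linear predictor $P^{-1}\sum_\mu y_\mu\mathcal K(x_\mu,\cdot)$ is unbiased for the projection of $\bar f$ onto these polynomials. Its variance is at most $Cd^{\lfloor\gamma\rfloor}\E y^2/P$, which tends to zero.

(ii) Since $c(T)\le a(T)$, it suffices to show that $a=a(T)>\gamma$ implies $c(T)>\gamma$. A leaf has cost $\min\{a,1+\nu\}$, which settles the cases $a\le1+\nu$ and $\nu\le1$. Otherwise $a>2$. Choose a centroid, that is, a node whose components each contain at most $a/2$ leaves. It must be a vertex. If all $a_j\le\nu$, then $\sum_j\rho(a_j)=a$. If some $a_j>\nu$, then the other components together also contain more than $\nu$ leaves, so $\sum_j\rho(a_j)\ge2\nu$. In both cases $c(T)\ge\min\{a,2\nu,\kappa+1\}>\gamma$.

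(iii) The rate $\lambda_2$ is positive near $s=0$, so every finite binary tree has positive probability. Take one with more than $\gamma$ leaves in which every vertex has a leaf as a child. Its cost is at most $2\nu+1<\gamma$. Hence $\PP(c(\mT)\ge\gamma)<\PP(a(\mT)>\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
Almost surely no vertex has more than $m_*$ children, so $c(\mT)\le\gamma_*$. Conversely, $\lambda_m$ is positive near $s=0$ for $m=m_*$ if $m_*$ is finite, and for arbitrarily large $m$ otherwise. For such $m\geq2$, the complete $m$-ary tree of any height has positive probability. If the height is large, a vertex in the second generation has more than $\nu$ leaves in all $m+1$ components. Its cost is $\min\{(m+1)\nu,\kappa+\nu\}$, and the leaves have cost $1+\nu$. Hence $\PP(c(\mT)=\gamma_*)>0$. Apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

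At fixed depth no blocks, bottlenecks, or rotations are needed. We establish the analogues of Propositions \ref{prop:expansion}, \ref{prop:cheap}, and \ref{prop:expensive}. The argument of \S\ref{sec:assembly} then applies unchanged.

\medskip\noindent\textbf{Expansion.}
Put
\[
u_\ell=\frac{x^{(\ell)}}{\sqrt{NK_\ell}},\qquad\alpha_{m,\ell}=K_\ell^{-1/2}\,\E[\phi(\sqrt{K_{\ell-1}}Z)H_m(Z)].
\]
A diagram is now an isomorphism class $T$ of values of the Galton--Watson tree. For a vertex $v$ in layer $\ell$ with $m$ children, write $\alpha_v=\alpha_{m,\ell}$. Let $s(v)$ be the number of permutations of its children that preserve the isomorphism types of their subtrees. The probability of $T$ is $\pi_T=\prod_v\alpha_v^2/s(v)$. Set $u_v=x$ at a leaf, and
\[
(u_v)_i=\frac{\alpha_v}{s(v)\sqrt N}\,[w_{\ell i};u_{v_1},\dots,u_{v_m}],\qquad f_T=\sqrt{K_L}\,W^{(L+1)}u_{v_*}.
\]
By induction all $|u_v|$ are $O_*(1)$. For two vertices in the same layer, \eqref{eq:W1} gives
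\begin{equation}\label{eq:fixedrec}
\ip{u_v(x)}{u_{v'}(x')}=\one_{m=m'}\frac{\alpha_v^2}{s(v)s(v')}\perm\big(\ip{u_{v_j}(x)}{u_{v'_{j'}}(x')}\big)+O_*(N^{-1/2}).
\end{equation}
This yields Lemma \ref{lem:overlap}(a) with $\varepsilon=N^{-1/2}$ and $\omega(v)=\alpha_v^2/s(v)$.

Outside an event of superpolynomially small probability, $|u_\ell|^2=1+o(1)$ in every layer. On this good event, \eqref{eq:W2} gives $\ip{u_\ell}{u_v}=\omega(v)\prod_j\ip{u_{\ell-1}}{u_{v_j}}+o_*(1)$. Expanding the square as before proves Proposition \ref{prop:expansion} with $K_L$ in place of $K(1)$.

\medskip\noindent\textbf{Parameter count.}
The case $a=a(T)\le\nu+1$ is as before. If $a>\nu+1$ and $\nu\le1$, use all the weights as parameters. There are $d^{1+\nu+o(1)}$ of them, which matches the cost of a leaf. If $a>\nu+1$ and $\nu>1$, then $f_T$ is already a tensor network. Its hidden edges carry $\R^N$, and its vertex tensors have the form \eqref{eq:tensor} with a single layer. No edge at a leaf is wide. Step 2 of the proof of Proposition \ref{prop:cheap} applies with $k=N$.

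\medskip\noindent\textbf{Expensive diagrams.}
Say that an edge $e$ is in layer $\ell$ if its upper node is a vertex in layer $\ell$. Let $u_e$ be the vector at its lower node, and let $a_e$ be the number of leaves on its lower side. Define
\[
c_e=1+\rho(a-1)\quad(\ell=1),\qquad c_e=\rho(a_e)+\rho(a-a_e)\quad(\ell\ge2).
\]
Call $e$ \emph{heavy} if $c_e>\gamma$, and \emph{light} otherwise. If $c(T)>\gamma$, some edge is heavy. For an expensive leaf, take the edge at that leaf. For an expensive vertex $v$, take the edge toward a component that maximizes $\rho(a_j)$. Since $\kappa=\nu$, we have $\rho(a_j)+\rho(a-a_j)\ge c(v)$. Fix a layer $\ell$ that contains a heavy edge.

By \eqref{eq:W3}, $\nabla_{W^{(\ell)}}f_T=\sum_eg_eu_e^T$, where the sum is over the edges in layer $\ell$. Here $\ip{g_e}\xi$ is the output obtained by deleting $u_e$ from the Wick product at neuron $i$ and multiplying by $\xi_i$ instead. If $\xi$ is an independent standard Gaussian vector, this is again a Wick product. Its new argument is a unit vector along an additional Gaussian coordinate, orthogonal to all the other arguments. So \eqref{eq:fixedrec} applies to the modified diagram.

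The overlap of the final vectors at $x$ and $x'$ is then $O_*(|t|^{a-a_e}+N^{-1/2})$ for a shared $\xi$. It is $O_*(N^{-1/2})$ for independent $\xi,\xi'$. The quadratic form argument in Lemma \ref{lem:overlap}(b) shows that $g_e$ has exponent $\rho(a-a_e)$. The vector $u_e$ has exponent $\rho(a_e)$ if $\ell\ge2$, and exponent $1$ if $\ell=1$. In both cases the two exponents add to $c_e$.

Let $S$ be the span of all values of $u_{e'}$ for the light edges $e'$ in layer $\ell$. It is determined by the earlier layers. If $\ell=1$, there are no light edges and $S=\{0\}$. Suppose that $\ell\ge2$, that $e$ is heavy, and that $e'$ is light. Then $a_{e'}\le a-a_e$. The function $s\mapsto\rho(s)+\rho(a-s)$ is concave and symmetric about $a/2$, so $c_{e'}<c_e$ forces $a_{e'}<a_e$. It follows that $\rho(a-a_{e'})\ge\rho(a-a_e)$, and hence that $a_{e'}=\rho(a_{e'})<\rho(a_e)$. By Lemma \ref{lem:exponent}, $|\Pi_Su_e(x)|=o_*(1)$ for every heavy $e$.

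Let $\mG$ be generated by $W^{(\ell)}\Pi_S$ and the other layers, and let $w$ be the restriction of $W^{(\ell)}$ to $S^\perp$. Let $f_T'$ be the output with $w$ resampled, so that $\|\E[f_T\mid\mG]\|^2=\E[f_T(x)f'_T(x)]$. The recursion \eqref{eq:fixedrec} holds between the two copies, except that in layer $\ell$ the entries of the permanent are $\ip{\Pi_Su_{v_j}}{u_{v'_{j'}}}$. A heavy edge makes one row of this permanent $o_*(1)$. So the vector at its upper node has overlap $o_*(1)$ with every vector of the second copy in that layer. The recursion passes this property to all its ancestors. Thus $\|\E[f_T\mid\mG]\|\to0$.

Finally,
\[
\Theta(x,x')=\sum_{e,e'\text{ heavy}}\ip{g_e(x)}{g_{e'}(x')}\,\ip{\Pi_{S^\perp}u_e(x)}{\Pi_{S^\perp}u_{e'}(x')}.
\]
Lemma \ref{lem:exponent} gives $\E\Theta^2\le d^{-c+o(1)}$, where $c>\gamma$ is the smallest $c_e$ among the heavy edges. Corollary \ref{cor:invisible} gives $\|\E[f_T\mid\mD]\|\to0$. \qed

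\end{document}
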